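\documentclass[12pt]{article}
\usepackage[top=20truemm,bottom=20truemm,left=30truemm,right=30truemm]{geometry}
\usepackage{indentfirst,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{A quadratic capital bound for homogeneous\\ Markovian predictive games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nomura and Fujiwara used Lempel-Ziv coding to prove a game-theoretic law of large numbers for the frequencies of all finite strings against a Markovian Forecaster. We give a short, self-contained proof of their theorem. Skeptic bets on each letter in proportion to its past surplus over the forecasts. Expanding a square bounds the capital from below by a nondecreasing sum, and this one bound shows both that Skeptic never goes bankrupt and that the capital tends to infinity when the law fails. The proof needs no logarithms, no infinite mixture of strategies, and no second strategy to turn a limit superior into a limit.
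\end{abstract}

%==================================================================
\section{Introduction}
%==================================================================

In the game-theoretic probability of Shafer and Vovk \cite{SV}, a limit theorem is proved by exhibiting a way of betting that earns an infinite fortune whenever its conclusion fails. We first recall the basic example.

Fix an alphabet $\Omega=\{1,\dots,A\}$. We write $\Omega^*$ for the set of finite strings, $|u|$ for the length of a string $u$, and $\omega_i^j$ for $\omega_i\cdots\omega_j$. The symbol $\mathcal{P}(\Omega)$ stands for the strictly positive probability distributions on $\Omega$, and $\delta_b(a)$ for the Kronecker delta. All our games have the following form.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Predictive game}\\[1mm]
\textbf{Players}: Forecaster, Skeptic, Reality.\\
\textbf{Protocol}: $K_0=1$. In each round $n=1,2,\dots$:\\
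\hspace*{2em}Forecaster chooses prices $p_n\in\mathcal{P}(\Omega)$;\\
\hspace*{2em}Skeptic chooses stakes $\beta_n\in\mathbb{R}^\Omega$;\\
\hspace*{2em}Reality chooses a letter $\omega_n\in\Omega$;\\
\hspace*{2em}$K_n:=K_{n-1}+\sum_{a\in\Omega}\beta_n(a)\,(\delta_{\omega_n}(a)-p_n(a))$.
\end{minipage}}
\end{center}

A strategy of Skeptic is \textit{prudent} if it keeps the capital $K_n$ strictly positive in every play. Such a strategy can equally be described by the relative stakes $\alpha_n:=\beta_n/K_{n-1}$. Let $S_n(w)$ count the occurrences, overlapping or not, of a nonempty string $w$ in $\omega_1^n$.

\begin{thm}[Shafer and Vovk \cite{SV}]\label{thm:SV}
If $p_n=p$ in every round, there is a prudent strategy under which every play satisfies $K_n\to\infty$, or $S_n(a)/n\to p(a)$ for all $a\in\Omega$.
\end{thm}

Nomura and Fujiwara \cite{NF} extended this to Markovian forecasts and to strings of any length. Let $k\ge1$, and let $M(\,\cdot\mid u)\in\mathcal{P}(\Omega)$ be given for each $u\in\Omega^k$. In their \textit{time-homogeneous $k$th-order Markovian predictive game}, the first $k$ forecasts are arbitrary, and $p_n(a)=M(a\mid\omega_{n-k}^{n-1})$ for $n>k$. When $|u|>k$, we understand $M(a\mid u)$ to be conditioned on the last $k$ letters of $u$. For a string $v$ we put
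\[
M(v\mid u):=\prod_{i=1}^{|v|}M(v_i\mid uv_1^{i-1}).
\]
Let $\pi$ be the stationary distribution on $\Omega^k$, so that
\begin{equation}\label{eq:stationary}
\pi(a_2^{k+1})=\sum_{a_1\in\Omega}\pi(a_1^k)\,M(a_{k+1}\mid a_1^k),
\end{equation}
and set $P(uv):=\pi(u)M(v\mid u)$ for $u\in\Omega^k$ and $v\in\Omega^*$. Our purpose is to give a simple proof of their main result.

\begin{thm}[Nomura and Fujiwara {\cite[Theorem 1.2]{NF}}]\label{thm:main}
The time-homogeneous $k$th-order Markovian predictive game admits a prudent strategy $\alpha:\Omega^*\to\mathbb{R}^\Omega$ under which every play satisfies $\lim_{n\to\infty}K_n=\infty$ or
\begin{equation}\label{eq:LLN}
\lim_{n\to\infty}\frac{S_n(w)}{n}=P(w)\qquad\text{for all $w\in\Omega^*$ with $|w|\ge k$.}
\end{equation}
\end{thm}

A memoryless Forecaster is covered by $k=1$ and $M(a\mid u)=p(a)$, so Theorem \ref{thm:SV} is a special case.

The proof in \cite{NF} passes through incremental parsing, Ziv's inequality, divergences of empirical Markov kernels, and the Perron-Frobenius theorem. Another route is to apply a strong law for bounded forecast errors to each string and then to use stationarity. The strong law in \cite[Chapter 3]{SV} comes from a countable mixture of multiplicative strategies. De Cooman, De Bock, and Lopatatzidis \cite{CBL} derived a game-theoretic ergodic theorem for Markov chains from a law of this kind, and Takeuchi, Kumon, and Takemura \cite{TKT} treated patterns of all lengths in coin tossing by mixing Bayesian strategies. Closest to our argument is that of Kumon and Takemura \cite{KT}, who avoid mixing, even in Hilbert space, by staking a fraction of the capital proportional to the average past error. Like \cite[Chapter 3]{SV} and \cite{NF}, they estimate $\log K_n$ and obtain $\limsup_n K_n=\infty$. The strategy must then be modified to set winnings aside \cite[Lemma 3.1]{SV}.

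We use stakes that do not depend on the capital. If $D_n$ denotes a weighted sum of the squared cumulative forecast errors of all strings, our strategy satisfies
\[
K_n>\sum_{i=1}^n\frac{D_i}{i(i+1)(i+2)}.
\]
The right-hand side is nonnegative, which gives prudence. It involves all strings at once, so there is nothing to mix. It never decreases, so there is nothing to set aside.

The expansion of the square behind this bound is due to Vovk, Nouretdinov, Takemura, and Shafer \cite[Theorem 2]{VNTS}, who used it for a weak law with a fixed horizon. A related summation identity appears in \cite[Eq.~(6)]{KT}, where the sum of past squares absorbs the error in expanding the logarithm. Our observation is that, when the stakes of \cite{VNTS} are damped by $1/(n(n+1))$, this sum stays in the capital and proves the strong law directly.

Section \ref{sec:prelim} defines the strategy and states two elementary lemmas, whose proofs are in Appendix \ref{app:lemmas}. Section \ref{sec:proof} proves Theorem \ref{thm:main} from these alone. Section \ref{sec:appl} contains two by-products that the proof does not need, and Section \ref{sec:concl} closes the paper.

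%==================================================================
\section{Preliminaries}\label{sec:prelim}
%==================================================================

\subsection{Betting strategy based on past surpluses}

Call a string $u$ a \textit{context} if $|u|\ge k$. The \textit{surplus} of a letter $a$ after a context $u$ is
\[
Z_n(ua):=S_n(ua)-M(a\mid u)\,S_{n-1}(u)\quad(n\ge1),\qquad Z_0(ua):=0.
\]
If $\omega_1^{n-1}$ ends with $u$, then $n>k$ and $p_n(a)=M(a\mid u)$. The increments of the surplus are therefore
\begin{equation}\label{eq:increment}
x_n(ua):=Z_n(ua)-Z_{n-1}(ua)=
\begin{cases}
\delta_{\omega_n}(a)-p_n(a)&\text{if $\omega_1^{n-1}$ ends with $u$},\\
0&\text{otherwise}.
\end{cases}
\end{equation}
Skeptic stakes on each letter a weighted sum of its surpluses after the current contexts:
\begin{equation}\label{eq:strategy}
\beta_n(a):=\gamma_n\sum_{\ell=k}^{n-1}2^{-\ell}\,Z_{n-1}(\omega_{n-\ell}^{n-1}a),
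\qquad \gamma_n:=\frac1{n(n+1)}.
\end{equation}
No bet is made while $n\le k$. Hence both $\beta_n$ and $K_{n-1}$ are functions of $\omega_1^{n-1}$ alone, whatever the first $k$ forecasts may be.

\subsection{Properties of the surpluses}

By \eqref{eq:increment}, a surplus moves by at most $1$ per round. The first lemma applies to any such sequence. It is the device underlying the criterion of Davenport, Erd\H{o}s, and LeVeque \cite{DEL}.

\begin{lem}\label{lem:slow}
If a real sequence satisfies $|z_n-z_{n-1}|\le1$ and $\sum_{n\ge1}z_n^2/n^3<\infty$, then $z_n/n\to0$.
\end{lem}

The second lemma is an instance of Doeblin's classical contraction argument.

\begin{lem}\label{lem:freq}
If $Z_n(ua)/n\to0$ for every context $u$ and letter $a$, then \eqref{eq:LLN} holds.
\end{lem}

%==================================================================
\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
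%==================================================================

With $u$ running over contexts and $a$ over letters, put
\[
D_n:=\sum_{u,a}2^{-|u|}Z_n(ua)^2 .
\]
The sum is finite, since $Z_n(ua)=0$ when $|u|\ge n$.

\begin{lem}\label{lem:capital}
Under the strategy \eqref{eq:strategy}, every play satisfies
\begin{equation}\label{eq:capital}
K_n\ge\frac1{n+1}+\sum_{i=1}^n\frac{D_i}{i(i+1)(i+2)}\qquad(n\ge0).
\end{equation}
\end{lem}

\begin{proof}
Squaring $Z_i=Z_{i-1}+x_i$ gives
\[
D_i-D_{i-1}=2\sum_{u,a}2^{-|u|}Z_{i-1}(ua)\,x_i(ua)+\sum_{u,a}2^{-|u|}x_i(ua)^2 .
\]
By \eqref{eq:increment} and \eqref{eq:strategy}, the first sum equals $(K_i-K_{i-1})/\gamma_i$. The second is at most $2$, because at most one context of each length $\ell\ge1$ contributes and $\sum_a(\delta_{\omega_i}(a)-p_i(a))^2\le2$. Thus
\[
K_i-K_{i-1}\ge\frac{\gamma_i}{2}(D_i-D_{i-1})-\gamma_i .
\]
Adding these inequalities for $i\le n$, with $K_0=1$ and $D_0=0$, we obtain
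\[
K_n\ge1-\sum_{i=1}^n\gamma_i+\sum_{i=1}^n\frac{\gamma_i-\gamma_{i+1}}2\,D_i+\frac{\gamma_{n+1}}2\,D_n .
\]
The last term is nonnegative, and the others add up to the right-hand side of \eqref{eq:capital}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:capital}, the capital is always positive, so $\alpha_n:=\beta_n/K_{n-1}$ defines a prudent strategy $\alpha:\Omega^*\to\mathbb{R}^\Omega$.

Suppose that $K_n$ does not tend to infinity. The sum in \eqref{eq:capital} is then bounded along a subsequence, and it converges because it is nondecreasing. Since $D_i\ge2^{-|u|}Z_i(ua)^2$, we have $\sum_i Z_i(ua)^2/i^3<\infty$ for every context $u$ and letter $a$. Lemma \ref{lem:slow} gives $Z_n(ua)/n\to0$, and Lemma \ref{lem:freq} gives \eqref{eq:LLN}.
\end{proof}

%==================================================================
\section{Applications}\label{sec:appl}
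%==================================================================

Lemma \ref{lem:capital} does not use the Markov property, and Lemma \ref{lem:freq} does not use the strategy. Each can therefore be applied separately.

\subsection{Non-Markovian Forecasters}

\begin{prop}
Against arbitrary forecasts, there is a prudent strategy, depending on the past moves of both opponents, under which every play satisfies $K_n\to\infty$ or
\[
\frac1n\sum_{i\le n:\ \omega_1^{i-1}\text{ ends with }u}\bigl(\delta_{\omega_i}(a)-p_i(a)\bigr)\longrightarrow0
\]
for all nonempty $u\in\Omega^*$ and all $a\in\Omega$.
\end{prop}

\begin{proof}
Take $k=1$, define $x_n$ by the right-hand side of \eqref{eq:increment}, put $Z_n:=x_1+\dots+x_n$, and play \eqref{eq:strategy}. The argument of Section \ref{sec:proof} is unchanged up to the conclusion $Z_n(ua)/n\to0$.
\end{proof}

\subsection{Lempel-Ziv betting strategy}

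Lemma \ref{lem:freq} also shortens the analysis of the strategy used in \cite{NF}. Incremental parsing \cite{ZL} cuts a sequence into distinct phrases $y_1,y_2,\dots$ with $y_{j+1}\in V_j$. Here $V_0=\Omega$, and $V_j$ is obtained from $V_{j-1}$ by replacing $y_j$ with its $A$ one-letter extensions. Let $Q$ be the law of the sequence produced by drawing each $y_{j+1}$ uniformly from $V_j$. The Lempel-Ziv strategy is $\alpha_n(a)=Q(a\mid\omega_1^{n-1})/p_n(a)$, and its capital is $K_n^{LZ}=Q(\omega_1^n)/\prod_{i\le n}p_i(\omega_i)$.

\begin{prop}[cf.\ {\cite[Section 3]{NF}}]\label{prop:LZ}
In any play of the Markovian game that violates \eqref{eq:LLN}, we have $\limsup_n n^{-1}\log K_n^{LZ}>0$.
\end{prop}

The comparison \eqref{eq:universal} below is the well-known optimality of Lempel-Ziv coding against Markov sources \cite[Section 13.5]{CT}. We derive it from a summable weight on phrases, in the spirit of Kieffer and Yang \cite{KY}.

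\begin{proof}
By Lemma \ref{lem:freq}, there are a context $u$, a letter $a$, and a real $\theta$ with $0<|\theta|\le1/2$ such that $\theta Z_n(ua)\ge2\theta^2n$ infinitely often. Freeze $p_1,\dots,p_k$ at their values in this play, and define on all strings
\[
R(\omega_1^n):=\prod_{i=1}^n p_i(\omega_i)\bigl(1+\theta x_i(ua)\bigr).
\]
By \eqref{eq:increment}, this is a homogeneous Markov law of order $|u|$, and all its conditional probabilities are at least some $\rho>0$. Hence $R(y\mid v)\le C R(y)$ for all strings $v,y$, where $C:=\rho^{-|u|}$: only the first $|u|$ factors of $R(y\mid v)$ and $R(y)$ can differ.

Let $\omega_1^n$ contain $c$ complete phrases. For each $m$, at most $n/m$ of them have length at least $m$, and only boundedly many are shorter, so $c=o(n)$. From $|V_j|\le A(j+1)$ we get $1/Q(\omega_1^n)\le A^{c+1}(c+1)!$. For $0<t<1$, the distinctness of the phrases gives
\[
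c!\prod_{j=1}^c t^{|y_j|}R(y_j)\le\Bigl(\sum_{y\in\Omega^*}t^{|y|}R(y)\Bigr)^c=(1-t)^{-c}.
\]
Since $R(\omega_1^n)\le C^c\prod_{j\le c}R(y_j)$, it follows that
\[
\frac{R(\omega_1^n)}{Q(\omega_1^n)}\le A(c+1)\Bigl(\frac{AC}{1-t}\Bigr)^c t^{-n}.
\]
Letting $n\to\infty$ and then $t\to1$, we find
\begin{equation}\label{eq:universal}
\log Q(\omega_1^n)\ge\log R(\omega_1^n)-o(n).
\end{equation}
Finally, $\log(1+s)\ge s-s^2$ for $|s|\le1/2$. Therefore $\log K_n^{LZ}\ge\theta Z_n(ua)-\theta^2n-o(n)$, which is at least $\theta^2n-o(n)$ for infinitely many $n$.
\end{proof}

%==================================================================
\section{Concluding remarks}\label{sec:concl}
%==================================================================

We have deduced the law of large numbers for Markovian predictive games from one explicit strategy and one inequality for its capital. The price of this simplicity is slow growth. Under \eqref{eq:strategy} the gain in round $n$ is $O(1/n)$, so $K_n=O(\log n)$, whereas Proposition \ref{prop:LZ} gives exponential growth along a subsequence. Theorem \ref{thm:main} makes no demand on the speed, but it does require divergence along the whole sequence, and \eqref{eq:capital} provides exactly that.

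%==================================================================
\appendix
\section{Proofs of the lemmas}\label{app:lemmas}
%==================================================================

\subsection{Proof of Lemma \ref{lem:slow}}

Let $0<\varepsilon<1$. If $|z_n|\ge2\varepsilon n$, then $|z_i|\ge\varepsilon n$ for $n\le i\le n+\varepsilon n$, and so
\[
\sum_{i\ge n}\frac{z_i^2}{i^3}\ge\varepsilon n\cdot\frac{(\varepsilon n)^2}{(2n)^3}=\frac{\varepsilon^3}8 .
\]
The tails of a convergent series tend to zero, so this happens for only finitely many $n$. \qed

\subsection{Proof of Lemma \ref{lem:freq}}

The hypothesis says that $S_n(ua)=M(a\mid u)S_n(u)+o(n)$ for every context $u$. Appending one letter at a time, we get
\begin{equation}\label{eq:extend}
S_n(uv)=M(v\mid u)\,S_n(u)+o(n)\qquad(u\in\Omega^k,\ v\in\Omega^*).
\end{equation}
It therefore suffices to show that $e_n(u):=S_n(u)/n-\pi(u)\to0$ for $u\in\Omega^k$.

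From now on $u$ and $v$ range over $\Omega^k$. All but at most $k$ occurrences of $v$ are preceded by $k$ letters, so $S_n(v)=\sum_uS_n(uv)+O(1)$. Applying \eqref{eq:stationary} $k$ times gives $\pi(v)=\sum_u\pi(u)M(v\mid u)$. Put $\mu:=\min_{u,v}M(v\mid u)>0$. By \eqref{eq:extend}, and since $\sum_ue_n(u)=O(1/n)$,
\[
e_n(v)=\sum_ue_n(u)M(v\mid u)+o(1)=\sum_ue_n(u)\bigl(M(v\mid u)-\mu\bigr)+o(1).
\]
Taking absolute values and summing over $v$ yields
\[
\sum_v|e_n(v)|\le(1-\mu A^k)\sum_u|e_n(u)|+o(1).
\]
Hence $\mu A^k\sum_u|e_n(u)|\to0$. \qed

\end{document}
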